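\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{remm}{Remark}

\newenvironment{proof}{\noindent {\em Proof.}}{\hfill $\square$\par\medskip}

\newcommand{\real}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}

\begin{document}

\begin{frontmatter}

\title{A short proof of differential positivity in the basin of a stable, compact, normally hyperbolic attracting curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of a theorem of Forni, Mauroy and Sepulchre: a complete $C^1$ system is strictly differentially positive in the basin of a compact, Lyapunov stable, one-dimensional normally hyperbolic attractor. The cone field is obtained from two integrals along trajectories, without invariant manifold theory, and it can be chosen of class $C^\infty$. Stability, which the original proof also uses, is automatic for closed curves. An example shows that it cannot be omitted for arcs.
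\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Suppose that a matrix $A$ has a simple real eigenvalue to the right of all the others. For a suitable shift $\lambda$, the system $\dot x=(A+\lambda I)x$ is a saddle with one unstable direction, and some quadratic form $q$ of signature $(1,n-1)$ increases along its trajectories. Either half of the double cone $\{q\geq 0\}$ is then contracted by $e^{At}$. Positivity of a linear system can thus be read from an indefinite Lyapunov function.

The nonlinear counterpart of positivity is \emph{differential positivity} \cite{Forni2016}, in which the cone depends on the state and is transported by the linearized flow. Under additional hypotheses, its strict form forces convergence to a one-dimensional set \cite{Forni2016,Forni2015}. Forni, Mauroy and Sepulchre \cite{FMS} obtained the following converse.

\begin{thm}
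\label{thm:intro}
A complete $C^1$ system is strictly differentially positive in the basin of every compact, Lyapunov stable, one-dimensional normally hyperbolic attractor.
\end{thm}

Stability is not listed among the hypotheses in \cite{FMS}. It is used in the proof, as a consequence of normal hyperbolicity. We verify this implication for closed curves, and for arcs that do not end at an unstable fixed point. For the remaining arcs both the implication and the conclusion can fail, which is why stability appears in our statement.

The proof in \cite{FMS} builds the cones in three regions. It uses an adapted metric on the attractor, the stable fibration theorem \cite{Fenichel1974,Hirsch1977} and an invariant extension of the tangent direction near the attractor, and a first entry time on the rest of the basin. The proof below follows the linear argument instead. One integral gives an indefinite Lyapunov form near the attractor, in the manner of Lewowicz \cite{Lewowicz1980}. A second integral gives a differentiable travel time. A single formula then defines the cones on the whole basin, and one differentiation shows that they contract uniformly. The cone field can be taken smooth, which confirms the expectation in \cite[Remark 5]{FMS} that a $C^1$ cone field exists.

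Section \ref{sec:diff+} reduces strict differential positivity to a scalar inequality. Section \ref{sec:converse} proves the theorem and relates the proof to earlier work. Section \ref{sec:stability} deals with stability.

\section{Differential positivity}
\label{sec:diff+}

\subsection{Cone fields}

Throughout, $\Sigma$ is the system $\dot x=f(x)$ on a smooth $n$-dimensional Riemannian manifold $\calX$. As in \cite{FMS}, $f$ is $C^1$ and complete. The flow is denoted by $\psi^t$ and the linearized flow by
\[
\Psi^t v:=\partial\psi^t(x)v, \qquad v\in T_x\calX .
\]
Cones are closed, convex, pointed and solid. Cone fields are required to be continuous and piecewise differentiable.

\begin{defi}[{\cite[Section 3]{FMS}}]
\label{def:diff+}
$\Sigma$ is strictly differentially positive in a forward invariant open set $\calB$ if there are cone fields $\calK$ and $\calR$ on $\calB$ and a time $T>0$ such that
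\begin{itemize}
\item[(i)] $\calR(x)\subset \mathrm{int}\,\calK(x)\cup\{0\}$ for all $x\in\calB$, and any two pairs $(\calK(x),\calR(x))$ are related by a linear isomorphism of tangent spaces;
\item[(ii)] $\Psi^t\calK(x)\subseteq\calK(\psi^t(x))$ for all $x\in\calB$ and $t\geq0$;
\item[(iii)] $\Psi^t\calK(x)\subseteq\calR(\psi^t(x))$ for all $x\in\calB$ and $t\geq T$.
\end{itemize}
\end{defi}

\subsection{A scalar test}

For a function $F$ on an open subset of $T\calX$, put $\dot F(v):=\frac{d}{dt}F(\Psi^tv)|_{t=0}$. We say that $F$ is \emph{$C^1$ along the flow} if $\dot F$ exists and both $F$ and $\dot F$ are continuous. For a field of linear or quadratic forms, this means that its coefficients in a chart are continuous and have continuous derivatives along the trajectories of $\Sigma$. The coefficients of $\dot F$ are these derivatives plus terms bilinear in $F$ and $\partial f$.

A \emph{Lorentz pair} $(\alpha,p)$ consists of a field of linear forms and a field of quadratic forms, both $C^1$ along the flow, such that each tangent space has linear coordinates in which
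\begin{equation}
\label{eq:normal_form}
\alpha(v)=v_1, \qquad p(v)=v_2^2+\dots+v_n^2 .
\end{equation}
Its \emph{slope} is the function $s:=p/\alpha^2$, defined where $\alpha\neq0$. Its cones are
\[
\calC_r:=\{\alpha\geq0,\ p\leq r\alpha^2\},\qquad r>0 .
\]
The next lemma is a version of the pointwise test in \cite[Theorem 2]{Forni2015}.

\begin{lem}
\label{lem:test}
Suppose that a Lorentz pair on a forward invariant open set $\calB$ satisfies
\begin{equation}
\label{eq:test}
e^{-\delta}\leq s\leq1 \quad\Longrightarrow\quad \dot s\leq -c\,s
\end{equation}
for some constants $\delta,c>0$. Then (i)--(iii) hold for $\calK=\calC_1$, $\calR=\calC_{e^{-\delta}}$ and $T=\delta/c$.
\end{lem}

\begin{proof}
Property (i) is read from \eqref{eq:normal_form}. Let $r$ be $1$ or $e^{-\delta}$. A nonzero $v\in\calC_r$ has $\alpha(v)>0$, and either $s(v)<r$ or $\dot s(v)<0$. Hence $\Psi^tv\in\calC_r$ for small $t>0$. Since $\calC_r$ is closed in $T\calB$, it is forward invariant. In $\calK\setminus\calR$ the function $\log s$ takes values in $(-\delta,0]$ and decreases at rate at least $c$. Every vector of $\calK$ therefore enters $\calR$ by time $\delta/c$, and stays there.
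\end{proof}

These cones also satisfy the completeness assumption on the Hilbert metric made in \cite[Assumption 1]{FMS}. Their interior rays form the Klein model of hyperbolic space, and each boundary ray is at infinite distance from all other rays.

The pair that we construct has one derivative less than $f$. The following routine mollification, based on the commutator estimate of Friedrichs \cite{Friedrichs1944} (see also \cite{Wilson1969}), removes this loss. Theorem \ref{thm:intro} needs it only when $f$ is not $C^2$.

\begin{lem}
\label{lem:smooth}
If a Lorentz pair on $\calB$ satisfies \eqref{eq:test}, then some $C^\infty$ Lorentz pair on $\calB$ satisfies \eqref{eq:test} with $c/2$ in place of $c$.
\end{lem}

\begin{proof}
Any nowhere zero $\alpha$ and positive definite $g$, both $C^1$ along the flow, give a Lorentz pair $(\alpha,|\alpha|_g^2\,g-\alpha^2)$. The given pair arises from $g=\alpha^2+p$. The inequality $\dot s<-cs/2$, imposed on the compact set of unit vectors at $x$ with $e^{-\delta}\leq s\leq 1$, is an open condition on $x$ and the values of $\alpha,g,\dot\alpha,\dot g$ at $x$. So it is enough to approximate $F\in\{\alpha,g\}$ by a smooth form, with the errors in $F$ and $\dot F$ below a prescribed positive continuous function.

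By a locally finite partition of unity, it suffices to treat one coefficient $u$ with compact support in a chart. Let $\eta_h$ be a standard mollifier of radius $h$. Differentiating the change of variables $y\mapsto\psi^t(y)$ at $t=0$ gives $\int\dot u\,\varphi=-\int u\operatorname{div}(\varphi f)$ for test functions $\varphi$. Hence
\[
\big(f\cdot\nabla(\eta_h*u)-\eta_h*\dot u\big)(x)
=\int\big(u(y)-u(x)\big)\operatorname{div}_y\!\big[\eta_h(x-y)(f(y)-f(x))\big]\,dy ,
\]
where the term $u(x)$ contributes zero. The divergence is supported in $|y-x|\leq h$, and it is bounded in $L^1$ because $f$ is $C^1$. Thus $\eta_h*u\to u$ and $f\cdot\nabla(\eta_h*u)\to\dot u$ uniformly as $h\to0$.
\end{proof}

\section{Normally hyperbolic attractors}
\label{sec:converse}

Let $\calA\subseteq\calX$ be a compact connected $C^1$ submanifold of dimension one, that is, a closed curve or an arc.

\begin{defi}[{\cite[Definitions 2 and 3]{FMS}}]
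\label{def:attractor}
$\calA$ is an attractor if it is forward invariant and contains the $\omega$-limit sets of all points in some neighborhood of $\calA$. It is normally hyperbolic if there are a splitting $T_x\calX=T_x\calA\oplus N_x$, $x\in\calA$, invariant under $\Psi^t$ for $t\geq0$, and constants $\rho_1,\rho_2,\lambda_1>0$ and $\lambda_2<\lambda_1$ such that
\begin{equation}
\label{eq:NH}
|\Psi^ta|\geq\rho_2e^{-\lambda_2t}|a|,\qquad |\Psi^tb|\leq\rho_1e^{-\lambda_1t}|b|
\end{equation}
for all $x\in\calA$, $a\in T_x\calA$, $b\in N_x$ and $t\geq0$.
\end{defi}

In \cite{FMS} it is required that $\rho_1,\rho_2\geq1$. We allow any positive constants, so the definition does not depend on the metric.

The basin of $\calA$ is $\calB:=\{x : d(\psi^t(x),\calA)\to0 \text{ as } t\to\infty\}$. The attractor is \emph{Lyapunov stable} if each neighborhood of $\calA$ contains the forward orbit of some neighborhood of $\calA$. In that case nearby forward orbits are precompact and hence converge to $\calA$, so $\calB$ is open.

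\begin{thm}
\label{thm:main}
Let $f$ be a complete $C^1$ vector field and let $\calA$ be a compact one-dimensional normally hyperbolic attractor. If $\calA$ is an arc with an unstable fixed point as an endpoint, assume also that $\calA$ is Lyapunov stable. Then $\Sigma$ is strictly differentially positive in the basin $\calB$, with cone fields $\calK$ and $\calR$ of class $C^\infty$.
\end{thm}

\begin{proof}
The attractor is Lyapunov stable, either by assumption or by Lemma \ref{lem:stable} below. By Lemmas \ref{lem:test} and \ref{lem:smooth}, we only have to find a Lorentz pair on $\calB$ that satisfies \eqref{eq:test}.

\smallskip
\underline{A Lorentz pair near $\calA$}.
Fix $\lambda\in(\lambda_2,\lambda_1)$ and put $\Phi^t:=e^{\lambda t}\Psi^t$. By \eqref{eq:NH} there is $L>0$ such that
\begin{equation}
\label{eq:L}
|\Phi^La|\geq3|a|,\qquad|\Phi^Lb|\leq\tfrac13|b| \qquad (x\in\calA,\ a\in T_x\calA,\ b\in N_x).
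\end{equation}
On all of $T\calX$ define the quadratic form
\begin{equation}
\label{eq:q}
q(v):=\int_0^L\big(|\Phi^{t+L}v|^2-|\Phi^tv|^2\big)\,dt .
\end{equation}
Differentiating $e^{2\lambda t}q(\Psi^tv)=q(\Phi^tv)$ at $t=0$ shows that $q$ is $C^1$ along the flow, with
\[
\dot q(v)+2\lambda q(v)=|\Phi^{2L}v|^2-2|\Phi^Lv|^2+|v|^2 .
\]
Over $\calA$ this expression is positive definite. Indeed, split $\Phi^Lv=a+b$ into tangent and normal parts. By \eqref{eq:L} and the invariance of the splitting,
\[
|\Phi^{2L}v|+|v|\ \geq\ \big(3|a|-\tfrac13|b|\big)+\big(3|b|-\tfrac13|a|\big)\ \geq\ \tfrac83|\Phi^Lv| ,
\]
so that $|\Phi^{2L}v|^2+|v|^2\geq\frac{32}{9}|\Phi^Lv|^2$.

Also by \eqref{eq:L}, $q$ is positive definite on $T_x\calA$ and negative definite on $N_x$. Since a curve is orientable, there is a smooth vector field $\xi$ on $\calX$ so close to a unit tangent field of $\calA$ that $q(\xi)>0$ on $\calA$. The open conditions
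\[
\dot q+2\lambda q \text{ is positive definite},\qquad q\text{ has signature }(1,n-1),\qquad q(\xi)>0
\]
therefore hold near a compact neighborhood $\calU\subseteq\calB$ of $\calA$. There, writing $q(\cdot,\cdot)$ for the bilinear form of $q$, set
\[
\alpha_0(v):=q(\xi,v)/\sqrt{q(\xi)},\qquad p_0:=\alpha_0^2-q .
\]
A $q$-orthonormal basis starting with $\xi/\sqrt{q(\xi)}$ shows that $(\alpha_0,p_0)$ is a Lorentz pair. Its slope is $s_0=1-q/\alpha_0^2$. Where $s_0=1$ we have $q=0$, and so $\dot s_0=-\dot q/\alpha_0^2<0$. The unit vectors over $\calU$ with $s_0\leq1$ form a compact set. Hence there is $\delta>0$ such that, over $\calU$,
\begin{equation}
\label{eq:local}
e^{-2\delta}\leq s_0\leq1\quad\Longrightarrow\quad\dot s_0\leq-\delta s_0 .
\end{equation}

\smallskip
\underline{A travel time}.
By stability, the forward orbit of some closed neighborhood $\calV$ of $\calA$ lies in $\calU$. Take a smooth function $\chi:\calX\to[0,1]$ equal to $0$ near $\calA$ and to $1$ outside $\calV$, and define
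\begin{equation}
\label{eq:tau}
\tau(x):=\int_0^\infty\chi(\psi^t(x))\,dt,\qquad x\in\calB .
\end{equation}
By stability again, $\chi$ vanishes on the forward orbit of an open neighborhood of $\calA$. Each $x\in\calB$ lies in that neighborhood at some time, and so do the points near $x$ at the same time. Locally, then, the integral is over a fixed bounded interval. It follows that $\tau$ is as smooth as $f$, and $\dot\tau=-\chi$. Moreover $\tau(x)$ is at least the first time at which the trajectory of $x$ meets $\calV$, so $\psi^{\tau(x)}(x)\in\calU$.

\smallskip
\underline{A Lorentz pair on $\calB$}.
Choose $c\in(0,\delta]$ such that $c\tau\leq\delta$ on $\calU$. For $x\in\calB$ and $v\in T_x\calX$, put
\begin{equation}
\label{eq:pair}
w:=\Psi^{\tau(x)}v,\qquad \alpha(v):=\alpha_0(w),\qquad p(v):=e^{c\tau(x)}p_0(w).
\end{equation}
The map $v\mapsto w$ is a linear isomorphism from $T_x\calX$ to a tangent space over $\calU$. It sends $\Psi^tv$ to $\Psi^{t+\tau(\psi^t(x))}v$, so when $v$ follows the linearized flow, $w$ follows it at speed $1-\chi(x)$. Hence $(\alpha,p)$ is a Lorentz pair on $\calB$, its slope is $s(v)=e^{c\tau(x)}s_0(w)$, and for $s(v)>0$
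\begin{equation}
\label{eq:key}
\frac{\dot s(v)}{s(v)}=-c\,\chi(x)+\big(1-\chi(x)\big)\,\frac{\dot s_0(w)}{s_0(w)} .
\end{equation}
Suppose that $e^{-\delta}\leq s(v)\leq1$. If $\chi(x)=1$, the right-hand side equals $-c$. Otherwise $x\in\calV\subseteq\calU$, so $e^{-2\delta}\leq s_0(w)\leq1$. By \eqref{eq:local}, the right-hand side is then at most $-c\chi(x)-\delta(1-\chi(x))\leq-c$. This proves \eqref{eq:test}.
\end{proof}

\begin{remm}
If $f$ is $C^k$, $2\leq k\leq\infty$, the pair \eqref{eq:pair} is already $C^{k-1}$. For a smooth system, the explicit cones $\{\alpha\geq\sqrt p\}$ thus prove Theorem \ref{thm:main} without Lemma \ref{lem:smooth}. Note also that the splitting enters the construction only through \eqref{eq:L}. It is never extended off $\calA$, and its continuity is not used.
\end{remm}

The idea of pulling cones back from a neighborhood of $\calA$, while narrowing them exponentially in the travel time, is due to \cite{FMS}. There the travel time is the first entry time, so the cones are defined piecewise and trajectories are treated according to when they cross the interface. With \eqref{eq:tau}, an integral of the kind used in converse Lyapunov theorems \cite{Massera1949}, there is no interface, and the verification reduces to the convex combination \eqref{eq:key}.

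The form \eqref{eq:q} is a weighted continuous-time version of the form that Lewowicz attached to an Anosov diffeomorphism \cite{Lewowicz1980}. Araujo and Salgado \cite{Araujo2013} use indefinite forms to characterize partial hyperbolicity on trapping regions of flows. For a constant form, the inequality $\dot q+2\lambda q>0$ is the dominance inequality of \cite{Forni2019}, and the compactness argument behind \eqref{eq:local} appears in \cite[Theorem 3]{Forni2015}. Before \cite{FMS}, converse results for fixed points and limit cycles of $C^2$ systems were derived from Koopman eigenfunctions, under a diagonalizability hypothesis \cite{Mauroy2015}. We know of no earlier proof of the general statement other than that of \cite{FMS}.

\section{Why Lyapunov stability?}
\label{sec:stability}

\subsection{When stability is automatic}

For closed curves the following fact is classical \cite{Hirsch1977}. We include a direct proof, which also covers arcs such as the attractor of a bistable system.

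\begin{lem}
\label{lem:stable}
Let $\calA$ be a compact one-dimensional normally hyperbolic attractor, and let $E$ be the possibly empty set of its endpoints that are fixed points. If every point of $E$ is Lyapunov stable, then so is $\calA$.
\end{lem}

\begin{proof}
Split a vector $v$ over $\calA$ into tangent and normal parts, $v=a+b$. Inequalities \eqref{eq:L}, which depend only on \eqref{eq:NH}, give
\[
|\Phi^Lv|\geq3|a|-\tfrac13|b|\geq\tfrac83|b|-3|v| .
\]
Hence $|b|\leq C|v|$ for a constant $C$. Fix $t_1>0$ with $C\rho_1e^{-\lambda_1t_1}\leq\frac14$. Given $\varepsilon>0$, choose $r>0$ so that trajectories starting within $2r$ of $E$ remain within $\varepsilon$ of $E$.

Let $y$ be close to $\calA$ and not within $2r$ of $E$. Write $y=\exp_x v$ with $x\in\calA$ and $|v|=d(y,\calA)<r$, so that $x$ is at distance at least $r$ from $E$. A trajectory in $\calA$ cannot pass through an endpoint with nonzero speed. Thus $z:=\psi^{t_1}(x)$ ranges in a compact part of $\calA$ that contains no endpoint, and $\exp_z(\Psi^{t_1}a)$ is within $o(|v|)$ of $\calA$, uniformly in $x$. Since $\psi^{t_1}$ is $C^1$, there is $\eta>0$ such that
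\[
d(\psi^{t_1}(y),\calA)\leq|\Psi^{t_1}b|+o(|v|)\leq\tfrac12d(y,\calA)
\qquad\text{if } d(y,\calA)\leq\eta .
\]
Decrease $\eta$ so that trajectories starting within $\eta$ of $\calA$ remain within $\varepsilon$ of $\calA$ up to time $t_1$. Such a trajectory is again within $\eta$ of $\calA$ at times $t_1,2t_1,\dots$, until it possibly comes within $2r$ of $E$. In either case it remains within $\varepsilon$ of $\calA$ for all $t\geq0$.
\end{proof}

\subsection{An unstable arc}

The stability hypothesis cannot be removed from Theorem \ref{thm:main}. On the cylinder $(\real/2\pi\mathbb{Z})\times\real$ consider
\[
\dot\theta=u(\theta),\qquad\dot y=-k(\theta)y+m(\theta),
\]
with smooth coefficients. Take $u$ odd and positive on $(0,\pi)$, $k$ even and positive, and $m$ even, nonnegative and not identically zero, such that
\[
(u,k,m)=(2\theta,2,0)\ \text{ near }\theta=0,\qquad (u,k,m)=(2(\pi-\theta),1,0)\ \text{ near }\theta=\pi .
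\]
The system is complete, and every trajectory tends to the saddle $x_s=(0,0)$ or to the node $x_n=(\pi,0)$. The two unstable branches of $x_s$ are mirror images under $\theta\mapsto-\theta$. They leave $x_s$ in the opposite directions $\pm\partial_\theta$. Both reach $x_n$ along parabolas $|\theta-\pi|=\mathrm{const}\cdot y^2$ with $y>0$, so that $f/|f|\to-\partial_y$ along both.

Let $\calA$ be the closure of one branch. It is a smooth invariant arc and an attractor, and its basin is the whole cylinder. Let $N$ be horizontal near $x_n$, extend it along the branch by invariance, and take it vertical at $x_s$. Near $x_n$, normal vectors decay like $e^{-2t}$ and tangent vectors like $e^{-t}$. Near $x_s$, tangent vectors grow like $e^{2t}$, while $N$ is bounded away from the horizontal and its vectors decay like $e^{-2t}$. The passage between the two regions takes bounded time. Hence \eqref{eq:NH} holds with $\lambda_1=2$ and $\lambda_2=1$.\footnote{The normalization of \cite{FMS} can be met as well. In the metric $\int_0^L|\Phi^tv|^2dt$, the length of $\Phi^ta$ is nondecreasing for tangent $a$, by \eqref{eq:L}. This gives $\rho_2=1$, with $\lambda$ in place of $\lambda_2$.}

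Suppose that the system were strictly differentially positive. The closed solid cone $\calK(x_s)$ is forward invariant under $\mathrm{diag}(e^{2t},e^{-2t})$, so it contains $\partial_\theta$ or $-\partial_\theta$. By strictness this eigenvector is interior. By continuity, near $x_s$ we have $f\in\calK$ on one branch and $-f\in\calK$ on the other. Since $\Psi^tf(x)=f(\psi^t(x))$, these inclusions persist along the branches. In the limit, $\calK(x_n)$ contains both $-\partial_y$ and $\partial_y$, which is impossible for a pointed cone.

\section{Conclusions}
\label{sec:conclusions}

In the basin of a compact, stable, normally hyperbolic attracting curve, strict differential positivity follows from a Lyapunov argument. The form \eqref{eq:q} supplies the cones near the attractor, and the travel time \eqref{eq:tau} carries them to the basin with a uniform rate of contraction. The dimension of the attractor is used only to split the set $\{q\geq0\}$ into two convex halves and to select one of them continuously.

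\end{document}
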